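\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.15in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\fp}{\hat f_{\rm pil}}
\newcommand{\fr}{\hat f_{\rm ref}}
\newcommand{\fw}{\hat f_{\rm raw}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{Transfer Learning for Nonparametric Regression:\\
A Second-Moment Proof of the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Pu determined, up to logarithmic factors, the minimax risk of
nonparametric regression when an auxiliary sample is available whose mean function
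is close in $L_1$ to the target function minus a polynomial. A short proof of their
theorem is given. The upper bound follows from one second-moment estimate for local
polynomial regression at a fixed point, applied three times. It needs no uniform
confidence band, no validation sample and no covering argument. The resulting bound
has fewer logarithms and holds for noise of bounded variance. The three terms of the
lower bound come from a single testing inequality. Adaptation to smoothness, and the
guarantee for the original confidence thresholding algorithm, are recovered by short
additional arguments.
\end{abstract}

\section{Introduction}

The aim of transfer learning is to estimate a feature of one population with the help
of data from a similar one. In nonparametric regression, the data are a target sample
$\D_Q$ of size $n_Q$ and an independent source sample $\D_P$ of size $n_P$, drawn
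i.i.d.\ from laws $Q$ and $P$ under which, respectively,
\[
Y_i=f(X_i)+z_i,\qquad Y_i'=g(X_i')+z_i' .
\]
The covariates lie in $[0,1]^d$, and $f$ is to be estimated. In the posterior drift
model of \citet{CP}, $f$ and $g$ have H\"older smoothness $\beta_Q$ and $\beta_P$,
and $\|f-g-\psi\|_1\le\epsilon$ for an unknown polynomial $\psi$. The number
$\epsilon$ is called the bias strength.

The difficulty is that the bias is small in $L_1$, while the loss is measured in
$L_2$. An estimate borrowed from the source may be badly wrong on a small, unknown
set. Cai and Pu limit the damage by forcing it into a confidence band built from the
target data, an operation they call confidence thresholding (CT). We keep this idea
and rearrange the procedure so that it can be analysed one point at a time.

\subsection{Main Results and Our Contribution}

Throughout, $n=n_Q\ge2$, $N=n_P\vee n_Q$, $\beta=\beta_P\vee\beta_Q$, and
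\[
s=N^{-\frac{\beta}{2\beta+d}},\qquad
r=n^{-\frac{\beta_Q}{2\beta_Q+d}},\qquad
\rho=\Big(\frac{\ln n}{n}\Big)^{\frac{\beta_Q}{2\beta_Q+d}} .
\]
The main theorem of \citet[Theorems 1 and 2]{CP} bounds the minimax risk $R$ by
\begin{equation}\label{eq:CP}
c\Big(s^2+(\epsilon\wedge r)r+\frac1n\Big)\le R\le
C\Big(s^2\ln^4N+(\epsilon\wedge r)r\ln^8n+\frac{\ln^4n}{n}\Big),
\end{equation}
with constants free of $n_P,n_Q,\epsilon$. We prove the same lower bound and the
upper bound
\begin{equation}\label{eq:ours}
R\le C\Big(s^2+(\epsilon\wedge\rho)\rho+\frac1n\Big),
\end{equation}
which implies the one in \eqref{eq:CP} because $\rho\le Cr\sqrt{\ln n}$.

The thresholding lemma of \citet[Lemma 1]{CP} asks for sup-norm bounds on two
preliminary estimators. Their algorithm also fits $\psi$ through the threshold, which
is a nonconvex least squares problem on a validation sample. Three observations
remove these requirements.
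\begin{enumerate}
\item At a fixed point, a local polynomial fit feels a perturbation of the mean
function only through its average absolute value on one cell. Chebyshev's inequality
is enough to prove this.
\item The polynomial can be fitted \emph{before} thresholding, by ordinary least
squares. This is a local polynomial fit with a single cell, so the first observation
already covers it.
\item The risk is an integral of pointwise risks, so a confidence interval at each
point suffices. A median of independent fits provides one, again by the first
observation.
\end{enumerate}
The whole proof of \eqref{eq:CP} and \eqref{eq:ours} is in Appendices
\ref{pf:lp}--\ref{pf:lower}. The estimator does not use $\epsilon$. At the price of a
factor $\ln^2n$, which stays within \eqref{eq:CP}, it needs neither the constants of
the model nor the smoothness. Since the upper bound in \citet{CP} is stated for their
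particular algorithm, we also prove it for that algorithm (Theorem \ref{th:ct}).

\subsection{Related Literature}

The model, the rate and the thresholding step are due to \citet{CP}, and we know of no
other proof of \eqref{eq:CP}. Their proofs are in a separate supplement that we have
not seen, so our comparisons refer to the algorithm and the lemma in their main text.
Thresholding has the same form as the limited translation rule of \citet{EM}.

The other devices are also known. Regressing target residuals after a source fit is
the offset method, studied by \citet{Wang}, \citet{Du} and \citet{LR} when the offset
is smooth. \citet{HBL} study cellwise corrections under a different similarity
assumption. Taking a median over blocks goes back to \citet{NY}. It is applied to
pointwise regression estimates by \citet[Lemma 3]{BG}, whose binomial bound we use.
Selection on held-out data is treated in \citet[Chapter 7]{GKKW}. The lower bound uses
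Assouad's method with the usual bump functions \citep[Chapter 2]{Tsy}, and no novelty
is claimed for it. What is new here is the reduction of the upper bound to a single
pointwise lemma.

\subsection{Organization and Notation}

Section \ref{sec:model} specifies the model. Section \ref{sec:minimax} gives the
estimator and the minimax bounds. Sections \ref{sec:ada} and \ref{sec:multi} treat
unknown smoothness and several sources, and Section \ref{sec:disc} concludes. All
proofs are in the Appendix.

The norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]^d$, and $\|\cdot\|_Q$ is
the $L_2$ norm under the target design. For a random variable $Z$, put
$\|Z\|_\PP=(\E Z^2)^{1/2}$. For vectors and matrices, $|\cdot|$ is the Euclidean norm
of the entries. Let $w(\gamma)=\lceil\gamma\rceil-1$. The set $\Poly(M,T)$ consists of
the polynomials of degree at most $T$ with coefficients in $[-M,M]$. Positive constants
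$c,C$ may change from line to line. They depend only on the fixed parameters of the
model and the degree $l$ of the fits, and never on $n_P$, $n_Q$, $\epsilon$ or the
truncation level $A$ below. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{Problem Formulation}\label{sec:model}

\begin{definition}
The H\"older class $\Hol(\gamma,L)$ consists of the $w(\gamma)$ times continuously
differentiable functions $h$ on $[0,1]^d$ with
\[
\max_{|\alpha|\le w(\gamma)}\|D^\alpha h\|_\infty+
\max_{|\alpha|=w(\gamma)}\sup_{x\ne y}
\frac{|D^\alpha h(x)-D^\alpha h(y)|}{|x-y|^{\gamma-w(\gamma)}}\le L,
\]
where $|\alpha|$ is the order of the multi-index $\alpha$.
\end{definition}

\begin{definition}
A pair $(Q,P)$ belongs to $F=F(\beta_Q,\beta_P,\epsilon)$ if
\begin{enumerate}
\item $f\in\Hol(\beta_Q,L_Q)$ and $g\in\Hol(\beta_P,L_P)$;
\item $\|f-g-\psi\|_1\le\epsilon$ for some $\psi\in\Poly(M,T)$;
\item both designs have densities with values in $[C^L,C^U]$, where
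$0<C^L\le1\le C^U$;
\item given its covariate, each noise variable $z$ has mean zero and satisfies
$\PP(|z|\ge y)\le u_1e^{-u_2y^2}$ for all $y>0$.
\end{enumerate}
\end{definition}

The risk of an estimator and the minimax risk are
\[
R(\hat f)=\sup_{(Q,P)\in F}\E\|\hat f-f\|_Q^2,\qquad R=\inf_{\hat f}R(\hat f).
\]
By condition 3, using $\|\cdot\|_2$ instead changes only the constants. Condition 4
gives a number $\sigma=\sigma(u_1,u_2)$ with $\E(z^2\mid X)\le\sigma^2$ and
$\E(e^{\lambda z}\mid X)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$
\citep[Proposition 2.5.2]{Ver}.

\section{Minimax Risk}\label{sec:minimax}

\subsection{Local Polynomial Regression}

Fix a degree $l$ and a level $A>0$. Given a sample $\D$ and a bandwidth $b$ with $1/b$
an integer, partition $[0,1]^d$ into cubic cells of side $b$. On each cell, fit a
polynomial of degree at most $l$ by least squares, breaking ties in any measurable
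way. Let $\LP(\D,b)$ be the resulting function, truncated to $[-A,A]$.

The next lemma compares the fit with a function $h$ that need not be the mean function
of the data.

\begin{lemma}\label{lem:lp}
Let $\D$ consist of $\nu$ i.i.d.\ pairs with design density in $[C^L,C^U]$,
$\E(Y\mid X)=\mu(X)$ and $\E(Y^2\mid X)\le9A^2$, and let $\hat\mu=\LP(\D,b)$. Let $B$
be a cell and $h$ a measurable function with $|h|\le A$. Put
$\delta=\min_q\sup_B|h-q|$, the minimum being over polynomials of degree at most $l$.
Then, for every $x\in B$,
\[
\|\hat\mu(x)-h(x)\|_\PP\le
C\Big(\frac{A}{\sqrt{\nu b^d}}+\delta+\frac1{b^d}\int_B|\mu-h|\Big).
\]
\end{lemma}

If $h\in\Hol(\gamma,L)$ and $l\ge w(\gamma)$, Taylor's formula gives
$\delta\le CLb^\gamma$.

\subsection{The Offset-First Thresholding Algorithm}

Put $K=\lceil\log_2n\rceil$ and $m=\lfloor n/K\rfloor\ge1$.

\begin{algo}\label{alg:main}
Input: degree $l$, level $A$, bandwidths $b$ and $b_Q$.
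\begin{enumerate}
\item \emph{Pilot.} If $n_P\le n$, let $\fp=\LP(\D_Q,b)$. Otherwise let
$\fp=\hat g+\hat\psi$, where
\[
\hat g=\LP(\D_P,b),\qquad
\hat\psi=\LP\big(\{(X_i,Y_i-\hat g(X_i))\}_{i\le n},\,1\big).
\]
\item \emph{Reference.} Take $K$ disjoint blocks of size $m$ from $\D_Q$ and apply
$\LP(\cdot,b_Q)$ to each. Let $\fr(x)$ be the median of the $K$ values at $x$.
\item \emph{Thresholding.} Put $t=A^2(mb_Q^d)^{-1/2}$. Output the point $\hat f(x)$
of $[\fr(x)-t,\fr(x)+t]$ nearest to $\fp(x)$.
\end{enumerate}
\end{algo}

Projecting onto an interval does not increase the distance to any of its points. Hence
\begin{equation}\label{eq:clip}
|\fr(x)-f(x)|\le t\quad\Longrightarrow\quad
|\hat f(x)-f(x)|\le|\fp(x)-f(x)|\wedge2t .
\end{equation}
This implication is deterministic, so the pilot and the reference may share data.

The \emph{ideal bandwidths} are the smallest integer powers of two with
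$b\ge N^{-1/(2\beta+d)}$ and $b_Q\ge m^{-1/(2\beta_Q+d)}$. They satisfy
\begin{equation}\label{eq:bw}
b^\beta\asymp(Nb^d)^{-1/2}\asymp s,\qquad
b_Q^{\beta_Q}\asymp(mb_Q^d)^{-1/2}\asymp\rho .
\end{equation}

\subsection{Minimax Risk}

\begin{theorem}[Minimax upper bound]\label{th:upper}
Let $l\ge w(\beta)\vee T$. There is a constant $A_0$ such that, for all $A\ge A_0$,
Algorithm \ref{alg:main} with the ideal bandwidths satisfies
\[
R(\hat f)\le CA^4\Big(s^2+(\epsilon\wedge\rho)\rho+\frac1n\Big).
\]
This remains true if the tail condition on the noise is weakened to
$\E(z^2\mid X)\le\sigma^2$.
\end{theorem}

The choice $A=A_0$ proves \eqref{eq:ours}. The choice $A=\sqrt{\ln n}$ gives an
estimator that uses only $\beta_P,\beta_Q$ and $l$, and obeys \eqref{eq:ours} with an
extra factor $\ln^2n$. Indeed, if $\sqrt{\ln n}<A_0$, then both $n$ and the loss are
bounded by constants and there is nothing to prove.

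\begin{theorem}[Minimax lower bound]\label{th:lower}
If $u_1\ge1$, then $R\ge c\,\big(s^2+(\epsilon\wedge r)r+1/n\big)$.
\end{theorem}

\begin{remark}
The condition $u_1\ge1$ says that the model admits Gaussian noise. It is not written
in \citet{CP}, but their lower bound needs some condition of this kind. Suppose
$u_1\le1/16$, $n_P=0$ and $d=\beta_P=\beta_Q=1$. Each response is then noiseless with
probability at least $15/16$. Take the response at the nearest neighbour of $x$ in
each of the $K$ blocks. With probability at least $1-1/n$, more than half of these are
noiseless. Their median, truncated at $\pm L_Q$, thus has risk
$O(K/m^2+1/n)=O(1/n)$, whereas $s^2=n^{-2/3}$.
\end{remark}

\subsection{Discussion}

Lemma \ref{lem:lp} explains why the larger sample size and the larger smoothness
combine in $s$, even when they come from different domains. Each of $f$ and $g$ is
within $\epsilon$ in $L_1$ of a $\beta$-smooth function $h$. The lemma charges
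approximation error only to $h$, and the remaining error has integral $O(\epsilon)$.
This accounts for both of the effects that Cai and Pu call auto-smoothing and
super-acceleration. Thresholding then caps the remaining error at a height of order
$\rho$, so its squared $L_2$ norm is $O((\epsilon\wedge\rho)\rho)$.

\section{Adaptive Thresholding Algorithm}\label{sec:ada}

The smoothness enters Algorithm \ref{alg:main} only through two dyadic bandwidths, so
it is enough to try all pairs.

\begin{algo}\label{alg:ada}
Input: degree $l$. If $n<4$, output $0$. Otherwise put $A=\sqrt{\ln n}$.
\begin{enumerate}
\item Keep the first $n_P\wedge2^n$ source observations and the first
$\lfloor n/2\rfloor$ target observations. Run Algorithm \ref{alg:main} on these for
all powers of two $b,b_Q\in[(N\wedge2^n)^{-1},1]$.
\item Output the candidate $\hat f_{\rm ada}$ with the least squared error on the
remaining target observations.
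\end{enumerate}
\end{algo}

The selection step obeys a standard oracle inequality. Here an $\eta$-net of a family
of functions is a subfamily that approximates every member within $\eta$ in sup norm.

\begin{lemma}\label{lem:sel}
Let $A\ge\sigma\vee\|f\|_\infty\vee1$. Let $\mathcal G$ be a fixed family of functions
bounded by $2A$, with a $(1/\nu)$-net of size $S$. If $\hat h$ minimizes the squared
error over $\mathcal G$ on $\nu$ target observations, then
\[
\E\|\hat h-f\|_Q^2\le4\inf_{h\in\mathcal G}\|h-f\|_Q^2+\frac{CA^2(1+\ln S)}{\nu}.
\]
\end{lemma}

\begin{theorem}[Adaptive upper bound]\label{th:ada}
If $l\ge w(\beta)\vee T$, then
\[
R(\hat f_{\rm ada})\le C\ln^2n\,\Big(s^2+(\epsilon\wedge\rho)\rho+\frac1n\Big).
\]
\end{theorem}

This implies the adaptive rate of \citet[Theorem 3]{CP}.

The original CT algorithm also selects on held-out data, and the same tools apply to
it. It runs as follows. Put $n_1=\lfloor n/2\rfloor$ and
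\[
b=\big\lfloor(n_1\vee n_P)^{\frac1{2\beta+d}}\big\rfloor^{-1},\qquad
b_Q=\big\lfloor n_1^{\frac1{2\beta_Q+d}}\big\rfloor^{-1},\qquad
t=\sqrt{\ln n_1}\,\Big(b_Q^{\beta_Q}+\frac{\ln^2n_1}{(n_1b_Q^d)^{1/2}}\Big).
\]
(The bias term of $t$ is printed with a negative exponent in \citet{CP}, which we read
as a misprint.) Let $\fr$ be the untruncated fit with bandwidth $b_Q$ on the first
$n_1$ target observations. Let $\fw$ be the untruncated fit with bandwidth $b$, on
those observations if $n_1>n_P$ and on $\D_P$ otherwise. For
$p\in\Poly(\sqrt{\ln n},l)$, let $\hat f_p$ be the pointwise projection of $\fw+p$
onto $[\fr-t,\fr+t]$. Choose $p$ by least squares on the remaining target
observations, and truncate $\hat f_p$ at $\pm n$ to obtain $\hat f_{\rm CT}$.

\begin{theorem}[Upper bound for the CT algorithm]\label{th:ct}
If $l\ge w(\beta)\vee T$, then
\[
R(\hat f_{\rm CT})\le C\Big(s^2+(\epsilon\wedge r)r\ln^5n+\frac{\ln n}{n}\Big).
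\]
\end{theorem}

\section{Multiple Source Domains}\label{sec:multi}

Suppose there are independent samples from $P_1,\dots,P_k$, of total size $n_P$, with
$(Q,P_j)\in F$ for each $j$. The largest has size at least $n_P/k$, and using it alone
multiplies $s^2$ by at most $k$. Conversely, the submodel $P_1=\dots=P_k$ is the
single-source model. Theorems \ref{th:upper}--\ref{th:ada} therefore carry over, with
constants that may depend on $k$, as they do in \citet[Theorems 4 and 5]{CP}.

\section{Discussion}\label{sec:disc}

The upper and lower bounds now agree up to constants in the terms $s^2$ and $1/n$. In
particular, $R\asymp s^2+1/n$ whenever $\epsilon\rho\le s^2+1/n$. A logarithmic gap
remains in the bias term, and we do not close it. Sub-Gaussian tails are used only for
the results of Section \ref{sec:ada}. The constants have not been optimized, and we
make no claim about numerical performance relative to the CT algorithm.

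\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:lp}}\label{pf:lp}

Let $q$ attain $\delta$. Since $\delta\le A$, we have $|q|\le2A$ on $B$. Let $\phi$ be
the vector of monomials of degree at most $l$ in the coordinates that rescale $B$ to
the unit cube, and set $\phi=0$ off $B$. Define
\[
\Sigma=\frac1{\nu b^d}\sum_{i}\phi(X_i)\phi(X_i)^\top,\qquad
W=\frac1{\nu b^d}\sum_i\phi(X_i)\big(Y_i-q(X_i)\big).
\]
The monomials are linearly independent on the unit cube and the density is at least
$C^L$. So $\E\Sigma\succeq2\lambda I$ for some $\lambda=\lambda(d,l,C^L)>0$. The
entries of $\phi$ are bounded by one and $\PP(X\in B)\le C^Ub^d$. Summing the
variances of the entries, and computing $\E W$, gives
\[
\E|\Sigma-\E\Sigma|^2\le\frac C{\nu b^d},\qquad
\E|W-\E W|^2\le\frac{CA^2}{\nu b^d},\qquad
|\E W|\le C\Big(\delta+\frac1{b^d}\int_B|\mu-h|\Big).
\]
If $|\Sigma-\E\Sigma|\le\lambda$, then $\Sigma\succeq\lambda I$. The least squares
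polynomial is then $q+\phi^\top\Sigma^{-1}W$, and
\begin{equation}\label{eq:fit}
\sup_B|q+\phi^\top\Sigma^{-1}W-h|\le\delta+C|W|.
\end{equation}
Truncation can only reduce this error, because $|h|\le A$. By Chebyshev's inequality,
the event $|\Sigma-\E\Sigma|>\lambda$ has probability at most $C/(\nu b^d)$, and on it
the error is at most $2A$. Therefore
$\|\hat\mu(x)-h(x)\|_\PP\le\delta+C(\E|W|^2)^{1/2}+CA(\nu b^d)^{-1/2}$, and the bounds
on $W$ finish the proof. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{pf:upper}

Choose $A_0\ge\sigma\vee1$ so that $\|f\|_\infty+\|g\|_\infty+\|\psi\|_\infty\le A_0$
throughout $F$. It will be enlarged once, in Step 3. Let $\Delta=|f-g-\psi|$, and let
$\bar\Delta(x)$ be the average of $\Delta$ over the cell of side $b$ containing $x$.
Put
\[
a=\Delta+\bar\Delta+\epsilon,\qquad\text{so that}\qquad\|a\|_1\le3\epsilon .
\]

\emph{Step 1: the fit on the larger sample.} Let $\hat\mu$ be the fit with bandwidth
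$b$ in the pilot step, and let $\mu\in\{f,g\}$ be the mean function of its $N$
observations. Choose $h$ from the table
\[
\begin{array}{c|cc}
 &\beta_Q\ge\beta_P&\beta_Q<\beta_P\\ \hline
\mu=f& f& g+\psi\\
\mu=g& f-\psi& g
\end{array}
\]
In each case $h\in\Hol(\beta,C)$, $|h|\le A$ and $|\mu-h|\le\Delta$. Lemma
\ref{lem:lp}, \eqref{eq:bw} and the triangle inequality give
\begin{equation}\label{eq:raw}
\|\hat\mu(x)-\mu(x)\|_\PP\le C\big(As+a(x)\big).
\end{equation}

\emph{Step 2: the offset.} We claim that
\begin{equation}\label{eq:pilot}
\|\fp(x)-f(x)\|_\PP\le C\big(As+An^{-1/2}+a(x)\big).
\end{equation}
For $n_P\le n$ this follows from \eqref{eq:raw}. Let $n_P>n$. Given $\D_P$, the pairs
$(X_i,Y_i-\hat g(X_i))$ are i.i.d., with mean function $f-\hat g$ and conditional
second moment at most $5A^2$. Lemma \ref{lem:lp} with one cell, $h=\psi$ and
$\delta=0$ gives
\[
\Big(\E\big[(\hat\psi(x)-\psi(x))^2\mid\D_P\big]\Big)^{1/2}
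\le C\big(An^{-1/2}+\epsilon+\|\hat g-g\|_1\big).
\]
By Minkowski's integral inequality and \eqref{eq:raw},
\[
\big\|\,\|\hat g-g\|_1\big\|_\PP\le\int\|\hat g(y)-g(y)\|_\PP\,dy\le C(As+\epsilon).
\]
Since $|\fp-f|\le|\hat g-g|+|\hat\psi-\psi|+\Delta$, the claim follows.

\emph{Step 3: the reference.} Apply Lemma \ref{lem:lp} to one block, with $h=\mu=f$.
By \eqref{eq:bw}, the root mean squared error at $x$ is at most
$CA(mb_Q^d)^{-1/2}=Ct/A$. Take $A_0$ large enough to make this at most $t/4$. Each
block then errs by more than $t$ with probability at most $1/16$. The median does so
only if at least $K/2$ of the independent blocks do, whence
\begin{equation}\label{eq:ref}
\PP\big(|\fr(x)-f(x)|>t\big)\le2^K16^{-K/2}=2^{-K}\le1/n .
\end{equation}

\emph{Step 4: integration.} The value $\hat f(x)$ lies between $\fp(x)$ and $\fr(x)$,
so $|\hat f|\le2A$. By \eqref{eq:clip}, \eqref{eq:ref} and \eqref{eq:pilot},
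\[
\E\big(\hat f(x)-f(x)\big)^2
\le\big(\|\fp(x)-f(x)\|_\PP\wedge2t\big)^2+\frac{9A^2}n
\le CA^2\Big(s^2+\frac1n\Big)+C\big(a(x)\wedge t\big)^2 .
\]
Integrate over $x$, using $\int(a\wedge t)^2\le t\,(3\epsilon\wedge t)$ and
$t\le CA^2\rho$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{pf:lower}

Take uniform designs and centred Gaussian noise of variance $1/(2u_2)$. This noise
satisfies $\PP(|z|\ge y)\le e^{-u_2y^2}$.

\emph{A testing inequality.} Let $\varphi_1,\dots,\varphi_k$ have disjoint supports
and $\|\varphi_j\|_2^2=v>0$. For $\omega\in\{\pm1\}^k$ put
$f_\omega=\sum_j\omega_j\varphi_j$. Either take $g=0$ and $\nu=n$, or take
$g=f_\omega$ and $\nu=n+n_P$. If all these models belong to $F$ and
$\nu v\le1/(8u_2)$, then
\begin{equation}\label{eq:assouad}
R\ge kv/2 .
\end{equation}
To see this, put $\hat\omega_j=v^{-1}\int\hat f\varphi_j$. Bessel's inequality gives
$\|\hat f-f_\omega\|_2^2\ge v\sum_j(\hat\omega_j-\omega_j)^2$. If $\omega$ and
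$\omega'$ differ only at $j$, the two laws of the data have Kullback--Leibler
divergence $4u_2\nu v\le1/2$. By Pinsker's inequality their total variation distance
is at most $1/2$. As $(y-1)^2+(y+1)^2\ge2$ for all $y$,
\[
\E_\omega(\hat\omega_j-\omega_j)^2+\E_{\omega'}(\hat\omega_j-\omega'_j)^2
\ge2(1-\tfrac12)=1 .
\]
Averaging over $\omega$ and summing over $j$ proves \eqref{eq:assouad}.

\emph{Bumps.} Fix a nonzero smooth $\varphi$ supported in $(0,1)^d$ whose derivatives
of orders $0,\dots,w(\beta)+1$ are bounded by a small constant $\kappa$, with
$\kappa\le1\wedge M\wedge L_Q\wedge(8u_2)^{-1/2}$. For $\gamma\in\{\beta_Q,\beta\}$
and $J=\lceil\nu^{1/(2\gamma+d)}\rceil$, consider the $J^d$ functions
\[
J^{-\gamma}\varphi(Jx-j),\qquad j\in\{0,\dots,J-1\}^d .
\]
Their supports are disjoint. Each has $L_1$ norm at most $J^{-\gamma-d}$ and squared
$L_2$ norm $v=\|\varphi\|_2^2J^{-2\gamma-d}\le1/(8u_2\nu)$. Let $0<\gamma'\le\gamma$
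and $w=w(\gamma')$. For a signed sum of any of these functions, the derivatives of
order at most $w$ are bounded by $\kappa$, and those of order $w$ have increments at
most
\[
C\kappa J^{w-\gamma}\big(1\wedge J|x-y|\big)\le C\kappa|x-y|^{\gamma'-w}.
\]
For small enough $\kappa$, every such sum thus lies in $\Hol(\gamma',L_P\wedge L_Q)$.

\emph{The three terms.} Apply \eqref{eq:assouad} three times.
\begin{enumerate}
\item Take $g=0$, $k=1$, $\varphi_1\equiv\kappa/\sqrt n$ and $\psi=f_\omega$. Then
$R\ge c/n$.
\item Take $g=f_\omega$, $\psi=0$, $\gamma=\beta$ and all $J^d$ bumps. Since
$\nu\le2N$, we get $R\ge cJ^{-2\beta}\ge cs^2$.
\item Take $g=0$, $\psi=0$, $\gamma=\beta_Q$ and
$k=\lfloor(\epsilon\wedge J^{-\gamma})J^{\gamma+d}\rfloor\le J^d$ bumps. Then
$\|f_\omega\|_1\le\epsilon$, so $R\ge kv/2$, which is trivial if $k=0$. Item 1 also
gives $R\ge cv$. Hence
\[
R\ge c(k+1)v\ge c(\epsilon\wedge J^{-\gamma})J^{-\gamma}\ge c(\epsilon\wedge r)r .
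\]
\end{enumerate}
Averaging the three bounds completes the proof. \qed

\subsection{Proofs for Section \ref{sec:ada}}

\begin{proof}[Proof of Lemma \ref{lem:sel}]
For $h\in\mathcal G$, put $D=h-f$ and
\[
\xi_i(h)=(Y_i-h(X_i))^2-z_i^2=D(X_i)^2-2z_iD(X_i),\qquad
Z(h)=\frac{\|D\|_Q^2}4-\frac1\nu\sum_i\xi_i(h).
\]
Let $\tau=1/(5A^2)$, so that $2\tau\sigma^2\le1/2$ and $\tau D^2/2\le1$. Conditioning
on $X_i$ and using $e^{-y}\le1-y/2$ on $[0,1]$, we obtain
\[
\E e^{-\tau\xi_i(h)}\le\E e^{-\tau D(X_i)^2/2}\le e^{-\tau\|D\|_Q^2/4}.
\]
Thus $\E e^{\tau\nu Z(h)}\le1$. By Jensen's inequality, the maximum of $Z$ over the
net has mean at most $(\ln S)/(\tau\nu)$. Moving $h$ to a nearest point of the net
changes $Z(h)$ by at most $C(A+\nu^{-1}\sum_i|z_i|)/\nu$. Hence
$\E Z(\hat h)\le CA^2(1+\ln S)/\nu$. Finally, for each fixed $h\in\mathcal G$,
\[
\tfrac14\|\hat h-f\|_Q^2\le Z(\hat h)+\frac1\nu\sum_i\xi_i(h),
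\]
and the last average has mean $\|h-f\|_Q^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ada}]
The output is bounded by $2A$, so we may assume $n\ge4$ and $A\ge A_0$. There are at
most $(n+1)^2$ candidates, and one of them uses the ideal bandwidths for the retained
data. Halving the target sample affects only constants. Capping the source sample adds
at most $2^{-2\beta n/(2\beta+d)}\le C/n$ to $s^2$. So Theorem \ref{th:upper} bounds
the risk of this candidate as claimed. Lemma \ref{lem:sel}, applied conditionally on
the retained data, multiplies that bound by $4$ and adds $C(\ln^2n)/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ct}]
The output is bounded by $n$, so we may assume that $n$ exceeds any given constant.
Then $t\asymp r\ln^{5/2}n$ is at most one, $\psi\in\Poly(\sqrt{\ln n},l)$, and the
final truncation can only reduce the error.

Consider $\Sigma$ and $W$ from Appendix \ref{pf:lp} for the fit $\fr$, with $h=f$.
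Each entry is $(n_1b_Q^d)^{-1}$ times a sum of $n_1$ i.i.d.\ variables $V$ with
$\E|V|^k\le k!\,C^kb_Q^d$ for all $k\ge2$. By Bernstein's inequality
\citep[Section 2.8]{BLM}, it deviates from its mean by more than $y\le1$ with
probability at most $2\exp(-cn_1b_Q^dy^2)$. Take $y=(n_1b_Q^d)^{-1/2}\ln n_1$, which
tends to zero, and sum over the entries and the at most $n$ cells. By \eqref{eq:fit},
there is an event $\mathcal E$ of probability at least $1-n^{-3}$, determined by the
first $n_1$ observations, on which
\[
\|\fr-f\|_\infty\le C(b_Q^{\beta_Q}+y)\le t .
\]
The complement of $\mathcal E$ contributes at most $C/n$ to the risk.

Put $A=A_0+2$. On $\mathcal E$ the whole band, and hence every $\hat f_p$, is within
$2t\le2$ of $f$. The map $p\mapsto\hat f_p$ is $1$-Lipschitz in sup norm, so a grid of
coefficients gives a $(1/n)$-net of size at most $n^C$. Let $p_0=\psi$ if $\fw$ uses
the source sample, and $p_0=0$ otherwise. Lemma \ref{lem:sel}, applied conditionally,
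gives
\[
\E\|\hat f_{\rm CT}-f\|_Q^2\le
4\,\E\big[\mathbf 1_{\mathcal E}\|\hat f_{p_0}-f\|_Q^2\big]+C(\ln n)/n .
\]
Let $\hat\mu$ be $\fw$ truncated at $\pm A$, and let $\mu$ be the mean function of its
sample. Since $A\ge\|f\|_\infty+\|p_0\|_\infty+2$, replacing $\fw$ by $\hat\mu$ does
not change $\hat f_{p_0}$ on $\mathcal E$. As in \eqref{eq:clip}, on this event
\[
|\hat f_{p_0}-f|\le\big(|\hat\mu-\mu|+\Delta\big)\wedge2t .
\]
The bound \eqref{eq:raw} holds for $\hat\mu$, because its sample size and bandwidth
are within constant factors of those used there. Integrating as in Step 4 bounds the
last expectation by $C(s^2+t(\epsilon\wedge t))$, and
$t(\epsilon\wedge t)\le C(\epsilon\wedge r)r\ln^5n$.
\end{proof}

\end{document}
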